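# The Real-World Sample Complexity of Reinforcement Learning with an Optimistic Simulator

Claude

*Autonomous unpublished manuscript*

***Abstract*—An optimistic simulator rules out every action whose simulated value is below the best real value at its state. In a bandit, the real-world cost of learning is proportional to the number $k$ of alternatives to the optimal action that survive this test. Known bounds for Markov decision processes also pay for states where the simulator chooses correctly but predicts wrongly, and these may be all of the states. We show that $k$ alone controls the cost, and that the dependence is quadratic. For any fixed horizon of at least two, $\tilde\Theta(k^2/\epsilon^2)$ real episodes are necessary and sufficient to find an $\epsilon$-optimal policy, and the minimax regret over $T$ episodes is $\tilde\Theta(k\sqrt T)$. The upper bounds are polynomial in the horizon and do not depend on the number of states or actions. They hold even if every simulated value, reward and transition is wrong. If the target environment can be reset to observed states, the sample complexity falls to $\tilde\Theta(k/\epsilon^2)$.**

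***Index Terms*—Reinforcement Learning, Multi-Fidelity Simulators, Transfer Learning, Sample Complexity**

## I. INTRODUCTION

A simulator can be useful without being accurate. A car model that ignores wheel slip overestimates the value of nearly every state, yet it may suggest the right command almost everywhere. A learner with such a model should spend its real-world samples on the few decisions that the model leaves unsettled.

Cutler, Walsh and How [1] formalized this setting in their Multi-Fidelity Reinforcement Learning (MFRL) framework. Their simulators are *optimistic*: up to a known tolerance, they never undervalue an action. Their first objective is to minimize the suboptimal samples taken in the real world. For bandits, they prove that an arm is tried there only if it is near optimal or the simulators could not have excluded it [1, Theorem 2]. For Markov decision processes (MDPs), they show that an action is pruned when its simulated value falls below the real optimal value of its state [1, Lemma 2]. They point out that this does not give the same guarantee.

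Let $k$ be the number of actions, over all states, that survive this pruning in addition to one optimal action per state. Can the real-world cost be bounded in terms of $k$? The learner cannot list the survivors, because the test involves the unknown real values. Existing methods learn those values one state at a time. They can need a number of episodes proportional to the number of states even when $k=1$.

We determine the cost as a function of $k$. Let $H$ be the horizon, and let total rewards lie in $[0,1]$. Our contributions are the following.

1) A polynomial-time algorithm has regret $\tilde O(H^{3/2}(k+1)\sqrt T)$ without knowing $k$ (Theorem 1). It finds an $\epsilon$-optimal policy in $\tilde O(H^3(k+1)^2/\epsilon^2)$ episodes. The state space may be infinite, and no function class or closeness of the dynamics is assumed.

2) Every algorithm needs $\tilde\Omega(k^2/\epsilon^2)$ episodes, even when $H=2$ and the simulator has exactly the right transitions (Theorem 2). The linear law for bandits is therefore false for MDPs.

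3) With resets to observed states, $\tilde O(H^4(k+1)/\epsilon^2)$ rollouts suffice, which is optimal in $k$ and $\epsilon$ (Theorem 3).

## II. RELATED WORK

Admissible heuristics were used to reduce exploration by Strehl, Li and Littman [2] and by Mann and Choe [3]. Their bounds count all unpruned state/action pairs, and so include at least one pair per state.

The closest work is that of Golowich and Moitra [4]. They obtain regret $\tilde O(\mathrm{poly}(H)\sqrt{|\mathcal F|T})$, where the *fooling set* $\mathcal F$ contains the unpruned suboptimal pairs and every optimal pair whose value is overestimated. Their bandit bound counts only pairs of the first kind. For a simulator that overestimates everywhere, $|\mathcal F|$ is at least the number of states. Theorem 1 removes pairs of the second kind, and it improves on their bound whenever $|\mathcal F|\gg k^2$. Theorem 2 shows that their dependence on $|\mathcal F|$ cannot be improved in the remaining range.

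Gupta et al. [5] use a heuristic to shrink the effective state space, and they pay for each state that remains. Li and Zhang [6] adapt a pretrained value function under a separation condition, using a Bellman-complete function class. Other guarantees ask the simulated dynamics to be accurate. Jiang [7] obtains bounds independent of the size of the MDP when few transitions are wrong. Feng, Yin and Yang [8] and Wagenmaker et al. [9] assume that all transitions are close to the real ones.

Without a simulator, resets do not change the worst-case dependence on the number of state/action pairs [10], [11]. By contrast, they change the exponent of $k$ here.

Several of our tools are borrowed. We use the usual optimistic regret decomposition [12]. Xu, Ma and Du [13] pass Monte Carlo returns through states whose optimal action has been identified. We must do so at states where it has not, and we manage the risk with the rent-or-buy rule of competitive analysis [14]. Our concentration lemma uses the observation of Grünewälder and Obermayer [15] that, in an acyclic chain, the model-based value estimate is a conditional expectation of the Monte Carlo estimate. The lower bound uses moment matching, as developed for nonsmooth functionals and tests of positivity [16], [17]. The reset algorithm combines a depth-first recursion in the spirit of [18] with Levin's multi-scale sampling rule (see [19]).

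## III. BACKGROUND AND ASSUMPTIONS

### A. Reinforcement Learning

The real world is an episodic MDP. Its countable state space is divided into layers $S_1=\{s_1\},S_2,\dots,S_H$, and each state has a finite, nonempty set of actions. An action in layer $h$ produces a random reward $r\ge0$ and a random next state in $S_{h+1}\cup\{\dagger\}$. Here $\dagger$ ends the episode and $S_{H+1}=\emptyset$. The total reward from any state under any policy is at most $1$.

We write $V^\pi,Q^\pi$ for the real values of a policy $\pi$, and $V^*,Q^*$ for the optimal values. All values are zero at $\dagger$. A policy is *$\epsilon$-optimal* if its value at $s_1$ is at least $V^*(s_1)-\epsilon$. The *regret* of policies $\pi_1,\dots,\pi_T$ is $\sum_t(V^*(s_1)-V^{\pi_t}(s_1))$.

We write $y_+=\max(y,0)$. A tilde on $O$, $\Omega$ or $\Theta$ in our bounds hides logarithms of $k,H,T,1/\epsilon$ and the inverse failure probability $1/\delta$, but never of the number of states or actions.

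### B. Simulators and Rival Actions

An optimistic chain of simulators [1, Definition 2] supplies a *heuristic* $U$ with $Q^*\le U\le1$. To obtain it, take the optimal Q-value of the highest-fidelity simulator at the corresponding simulated state, add that simulator's tolerance, and clip at $1$.

We number the actions at each state in decreasing order of $U$ and write $u_j(s)=U(s,j)$. Beyond the last action, $u_j(s)=-\infty$. Action $1$ is thus the simulator's recommendation. The next definition applies to any $U\le1$, optimistic or not.

**Definition 1.** *Let $\pi$ be a deterministic policy and let $\zeta\ge0$. The heuristic* covers *$\pi$ with tolerance $\zeta$ if $u_{\pi(s)}(s)\ge V^\pi(s)-\zeta$ whenever $\pi(s)\ge2$. A pair $(s,j)$ with $j\ge2$ is a* rival *if*
$$j\le\pi(s)\quad\text{or}\quad u_j(s)>V^\pi(s)+\zeta .$$
*The number of rivals is $k(\pi,\zeta)$.*

For a covered policy and $j\ge2$, the definition gives
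$$(s,j)\text{ is a rival}\ \Longrightarrow\ u_j(s)\ge V^\pi(s)-\zeta,\tag{1}$$
$$(s,j)\text{ is not a rival}\ \Longrightarrow\ \pi(s)<j\ \text{ and }\ u_j(s)\le V^\pi(s)+\zeta.\tag{2}$$

Let $\pi^*$ take the lowest-numbered optimal action at each state. An optimistic heuristic covers $\pi^*$ with tolerance $0$. By (1),
$$k(\pi^*,0)\le\big|\{(s,a):a\ne\pi^*(s),\ U(s,a)\ge V^*(s)\}\big| .$$
The right side is the number of survivors described in Section I. Our upper bounds use the smaller count on the left, and our lower bounds hold for both counts.

### C. Access Assumptions and Objectives

**Assumption 1.** *The learner can evaluate $U$ at any state it has observed. Only real-world samples are counted.*

**Assumption 2.** *The real world is accessed through contiguous episodes that start at $s_1$.*

The objectives are to minimize regret and to find an $\epsilon$-optimal policy in few episodes. Section VI relaxes Assumption 2.

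## IV. LEARNING FROM TRAJECTORIES

### A. The Rent-or-Open Algorithm

The algorithm follows the simulator except at a small, growing set of states. At state $s$, the actions $1,\dots,o(s)$ are *open*, and initially $o(s)=1$. A *junction* is $s_1$ or a state with $o(s)\ge2$. An *arm* is a junction paired with one of its open actions. We write $C$ for the set of junctions and $m$ for the number of arms.

An episode splits into at most $H$ *plays*. A play begins with an arm and then takes action $1$ until it reaches a junction or $\dagger$. The resulting path, with its rewards, is a *segment*, and it is stored with that arm. When $C$ grows, each stored segment is cut at the first junction after its start. A new arm has no segments.

Consider an arm $x$ with $n\ge1$ segments. A state is *interior* if it lies strictly between the two ends of one of them, and $n_x(s)$ is the number of these segments that pass through $s$. For a function $f$, let $B_xf(s)$ be the mean of $r+f(s')$ over the $n_x(s)$ recorded transitions out of $s$. Let $B_xf(x)$ be the same mean over the $n$ first transitions.

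Choosing recorded transitions uniformly defines the *empirical chain* of $x$. At each interior state, arrivals and departures are equal in number. The chain started from $x$ therefore visits $s$ with probability $n_x(s)/n$.

Set
$$L=4\ln(4TH/\delta),\qquad \Gamma=\sqrt{H^3TL},\qquad b_x(s)=\sqrt{L/n_x(s)} .$$
The planner computes the following values from the last layer to the first:
$$W_x(s)=\begin{cases}\hat V(s),& s\in C\cup\{\dagger\},\\ \max\{B_xW_x(s),\ u_2(s)-b_x(s)\},& s\text{ interior},\end{cases}\tag{3}$$
$$\hat Q(x)=\min\Big\{1,\ B_xW_x(x)+\sqrt{mL/n}+\Gamma/n\Big\},\tag{4}$$
$$\hat V(c)=\max\Big\{\max_{j\le o(c)}\hat Q(c,j),\ u_{o(c)+1}(c)\Big\},\qquad c\in C.\tag{5}$$
An arm with no segments has $\hat Q(x)=1$.

Interior states receive no exploration bonus. Their values are raised only when the data suggest that the first closed action could do better. We denote this increase by $\tau_x(s)=W_x(s)-B_xW_x(s)\in[0,1]$.

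The planner thus takes credit for actions that the agent does not execute, and the algorithm records that credit as *rent*. A play of $x=(c,j)$ pays
$$\hat V(c)-\hat Q(x)\ \text{ to }(c,o(c)+1),\qquad \frac{n_x(s)}n\,\tau_x(s)\ \text{ to }(s,2)\ \text{ for each interior }s.\tag{6}$$
An action is opened once it has collected enough rent to justify exploring it.

**Algorithm 1** Rent-or-Open

1. **Input:** heuristic $U$, number of episodes $T$, failure probability $\delta$.
2. **Initialize:** $o\equiv1$, with no segments and no rent.
3. **For** $t=1,\dots,T$:
   - Compute (3)–(5).
   - Run the policy $\pi_t$ that takes an open action maximizing $\hat Q$ at each junction, and action $1$ elsewhere.
   - For each play, pay (6) using the quantities from the start of the episode. Then store the new segments.
   - For each $s$ such that $(s,o(s)+1)$ has collected rent at least $16\Gamma$, increase $o(s)$ by one.

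Only observed states are stored, so the algorithm runs in time polynomial in $T$ and $H$, apart from its queries for $u_j(s)$.

### B. Examples

Suppose that $s_1$ has a safe action that pays $1/2$ and ends the episode, and a risky action that leads uniformly to one of $N$ states. Each of these states has a single action, which pays $1$ in the simulator and $0$ in reality. Here $k=1$, while $|\mathcal F|=N+1$. A learner that keeps the simulated value at unvisited states, as MFRL does, prefers the risky action for at least $N/2$ episodes. Algorithm 1 averages the observed returns and abandons it after $O(\Gamma)$ episodes, whatever $N$ is.

Averaging alone is not enough. Give each of the $N$ states a second action that pays $0.4$ in both the simulator and reality, and consider two real worlds.

- The first action pays $1$ with probability $0.45$ at every state. The risky action is worth $0.45$.
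- The first action always pays $1$ at $45\%$ of the states and pays $0$ at the others. The risky action is worth $0.67$.

Following the simulator gives the same mean return in both worlds, but the right choice at $s_1$ differs. The maximum in (3) accounts for missed opportunities that are already visible in the data. The term $\Gamma/n$ in (4) accounts for those that are not yet visible.

### C. Theoretical Analysis

Fix a policy $\pi$ that is covered with tolerance $\zeta$, and suppose that $k=k(\pi,\zeta)$ is finite. A non-junction state $s$ is *doubtful* if $(s,2)$ is a rival, and *clear* otherwise. By (2), $\pi$ takes action $1$ at clear states.

For each arm $x$, let $\tilde V_x=V^\pi$ at junctions, doubtful states and $\dagger$. At clear interior states, define
$$\tilde V_x(s)=B_x\tilde V_x(s),\qquad \xi_x(s)=\big(V^\pi(s)-\tilde V_x(s)-b_x(s)\big)_+ .$$
Let $R_i$ and $z_i$ be the total reward and the endpoint of the $i$th segment of $x$. Let $\mathbb E_x$ denote expectation over a fresh play of $x$, with total reward $R$ and endpoint $z$.

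The first lemma controls the estimation errors, even though the junctions depend on the data.

**Lemma 1.** *With probability at least $1-\delta/2$, the following hold at the start of every episode, for every arm $x$ with $n\ge1$ segments:*

*(a) $B_x\tilde V_x(x)\ge Q^\pi(x)-\sqrt{mL/n}$.*

*(b) $\sum_s\frac{n_x(s)}n\xi_x(s)\le H\sqrt{mL/n}$, where the sum is over clear interior states.*

*(c) $\frac1n\sum_i(R_i+f(z_i))\le\mathbb E_x[R+f(z)]+2\sqrt{mL/n}$ for every $f:C\to[0,1]$, extended by $f(\dagger)=0$.*

All proofs are given in the Appendix. The planner's values are nearly optimistic, with slack $\eta=kL/(4\Gamma)$.

**Lemma 2.** *On the event of Lemma 1, in every episode, $\hat Q(x)\ge Q^\pi(x)-\zeta-\eta$ for every arm and $\hat V(c)\ge V^\pi(c)-\zeta-\eta$ for every junction.*

The main difficulty is that an undetected mistake lowers the returns at all states before it. Actions that should stay closed then look attractive. The next lemma shows that this effect does not compound from layer to layer.

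**Lemma 3.** *On the event of Lemma 1, a play of an arm with $n\ge1$ segments pays at most*
$$2\eta+4H\zeta+\sqrt{kHL/n}+H\sqrt{mL/n}$$
*in total to pairs that are not rivals. A play with $n=0$ pays nothing.*

This limits the number of opened actions, which in turn limits the regret.

**Theorem 1.** *There is an absolute constant $c_1$ such that the following holds. If $U$ covers $\pi$ with tolerance $\zeta$ and $k=k(\pi,\zeta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(V^\pi(s_1)-V^{\pi_t}(s_1)\big)\le c_1\ln(eT)\Big((k+1)\sqrt{H^3TL}+H^2\zeta T\Big).$$
*In particular, for an optimistic simulator and $k=k(\pi^*,0)$, the regret is $\tilde O(H^{3/2}(k+1)\sqrt T)$. A budget of $T=\tilde O(H^3(k+1)^2/\epsilon^2)$ episodes makes the uniform mixture of $\pi_1,\dots,\pi_T$ $\epsilon$-optimal.*

The algorithm is not given $\pi$, $\zeta$ or $k$. If the simulator fails to be optimistic, it still competes with any policy that the simulator covers.

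## V. A MATCHING LOWER BOUND

The quadratic cost comes from combining two searches. About $k/2$ rivals at the start state force the learner to consider $k/2$ regions. Another $k/2$ rivals, all in one region, make that region the best. Each region costs nearly $k/\epsilon^2$ episodes to check, because the following two distributions are hard to distinguish.

**Lemma 4.** *Let $d\ge1$ be an integer, let $g>0$, and suppose that $\alpha=3d^2g\le1/7$. There are finitely supported distributions $\nu_0$ on $[g,\alpha]$ and $\nu_1$ on $\{-g\}\cup[g,\alpha]$ with the following properties.*

*(a) They have the same mean, and $\nu_1(\{-g\})\ge2/5$.*

*(b) Draw $\theta\sim\nu_i$, and then draw $n_1=\lfloor d/(48\alpha^2)\rfloor$ independent Bernoulli$(1/2+\theta)$ variables. The laws of this sequence for $i=0$ and $i=1$ are within total variation distance $2^{-d}$.*

**Theorem 2.** *There are absolute constants $k_0,c_2>0$ such that the following holds for all integers $k\ge k_0$ and $20\le q\le k/2$, and all $0<\epsilon\le c_2/\ln^2k$. There is a simulator with $H=2$ and $1+q\lfloor k/2\rfloor$ states, and a family of real worlds with the same transitions. For each of these worlds, the simulator is optimistic and $k(\pi^*,0)\le k$. Any learner that knows the simulator and uses*
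$$T\le\frac{c_2\,qk}{\epsilon^2\ln^3k}$$
*episodes returns an $\epsilon$-optimal policy with probability less than $1/2$ in some world of the family.*

Taking $q=\lfloor k/2\rfloor$ matches Theorem 1 in $k$ and $\epsilon$. Since the learner is given the whole simulator, the bound applies however often it returns to simulation.

The bound also applies to regret. By Markov's inequality, expected regret at most $\epsilon T/2$ gives an $\epsilon$-optimal mixture with probability at least $1/2$. Take $\epsilon$ to be a small multiple of $k/\sqrt{T\ln^3k}$. It follows that the minimax expected regret is $\Omega(k\sqrt T/\ln^{3/2}k)$ for $T\ge k^2\ln k$.

For general $q$, these worlds have $\Theta(qk)$ state/action pairs, and their fooling sets have the same order. Thus $\tilde\Omega(|\mathcal F|/\epsilon^2)$ episodes are necessary throughout the range $k\lesssim|\mathcal F|\lesssim k^2$. In the worst case, having few rivals starts to help only when $k$ falls below the square root of the size of the problem.

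## VI. GENERATIVE ACCESS

Suppose now that the target environment can be restarted at any observed state. This is natural when the target is itself an expensive simulator. A *rollout* is one run from such a state to $\dagger$. Generative access brought little benefit in the experiments of [1, Section VII], whose authors expected it to matter more in other domains. We show that it removes a full factor of $k$.

Let $U$ be optimistic. The algorithm keeps a policy $\sigma$ and counts $o(s)$, both initially equal to $1$ everywhere. Add a state $s_0$ in layer $0$ whose only action leads to $s_1$ with no reward. Let $\gamma=\epsilon/(11H)$, and for $s$ in layer $h$ define
$$\kappa_h=9\gamma(H+1-h),\qquad \Delta(s)=u_{o(s)+1}(s)-V^\sigma(s)-\kappa_h .$$
Let $\mathcal Y=\{\gamma,2\gamma,4\gamma,\dots\}\cap(0,1]$ and $J=|\mathcal Y|$.

To *estimate a value within $y$* is to average $\lceil\ell/y^2\rceil$ fresh rollouts. Estimates and batches are numbered together in order of use, and the $i$th uses $\ell=\ln(4i^2/\delta)$.

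**Algorithm 2** Learning with Resets

Call SETTLE$(s_0,1)$ and return $\sigma$.

**procedure** SETTLE$(s,j)$: while SEARCH$(s,j)$ returns a state $s'$, call INSPECT$(s')$.

**procedure** SEARCH$(s,j)$:

1. For each $y\in\mathcal Y$:
   - Run a batch of $\lceil yJ\ell/\gamma\rceil$ rollouts that take $j$ in $s$ and then follow $\sigma$.
   - For each later state $s'\ne\dagger$ on them, estimate $\Delta(s')$ within $y/2$. Return $s'$ if the estimate is at least $y/2$.
2. Return nothing.

**procedure** INSPECT$(s)$:

1. Call SETTLE$(s,1)$.
2. Estimate $\Delta(s)$ within $\gamma$. Return if the estimate is below $-\gamma$.
3. Increase $o(s)$ by one, set $j=o(s)$, and call SETTLE$(s,j)$.
4. Estimate $Q^\sigma(s,j)$ and $V^\sigma(s)$ within $\gamma$. If the first estimate exceeds the second by more than $2\gamma$, set $\sigma(s)=j$.

Resets let the algorithm repair later mistakes before it judges a state, so it opens only rivals.

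**Theorem 3.** *Let $U$ be optimistic, let $k=k(\pi^*,0)$ be finite, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 stops after $\tilde O(H^4(k+1)/\epsilon^2)$ rollouts and returns an $\epsilon$-optimal policy.*

The dependence on $k$ and $\epsilon$ is optimal. A bandit with $k+1\ge2$ Bernoulli arms and $U\equiv1$ has at most $k$ rivals. For $\epsilon$ and $\delta$ below absolute constants, finding an $\epsilon$-optimal arm requires $\Omega(k/\epsilon^2)$ expected samples in the worst case [20, Theorem 1].

## VII. CONCLUSIONS

With an optimistic simulator, the real-world cost of learning is bounded in terms of the number of actions that the simulator fails to rule out, however inaccurate its predictions are. The cost is linear in that number for bandits and with resets, and it is quadratic for MDPs accessed through trajectories. This settles the worst-case form of the first objective of [1] for episodic tasks, up to logarithmic and horizon factors.

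We have not determined the optimal dependence on $H$, and we have not counted the cost of simulation. Replacing the number of rivals by a dimension suited to continuous state spaces also remains open.

## APPENDIX

*Proof of Lemma 1:* For each state/action pair $x$, draw in advance an independent sequence of independent trajectories that start with $x$ and then take action $1$ until $\dagger$. Serve the $i$th play of arm $x$ from the $i$th trajectory, stopped at its first junction after the start. This does not change the law of the run. Because $C$ only grows, the stored segments of $x$ are always its first $n$ trajectories, cut at the current $C$.

**Step 1: a fixed configuration.** Fix a function $o$ with $m$ arms, one of those arms $x$, and $1\le n\le T$. The segments are independent paths of a Markov chain absorbed in $C\cup\{\dagger\}$. We omit the subscript $x$.

For a segment through a clear state $s$, let $Y(s)$ be the reward collected from $s$ until the first state that is doubtful, a junction or $\dagger$, plus $V^\pi$ of that state. The segment agrees with $\pi$ until then. So $Y(s)$ is a conditional expectation of the return of $\pi$ from $s$. It lies in $[0,1]$ and has mean $V^\pi(s)$, given the path up to $s$. Define $Y(x)$ in the same way from the start of the segment. It lies in $[0,1]$ and has mean $Q^\pi(x)$.

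Let $\omega$ denote the sample, and form a second sample $\omega'$ as follows. Visit the layers in increasing order. At each interior state, permute uniformly at random the continuations of the segments through that state. By the Markov property, each step preserves the law of the sample. Each step also preserves the multiset of transitions out of every state.

Given $\omega$ and the permutations in earlier layers, a segment at $s$ takes each recorded transition out of $s$ with equal probability. It therefore continues as the empirical chain does. Writing $Y'_i$ for the values computed on $\omega'$, we obtain
$$n(s)\tilde V(s)=\mathbb E\Big[\sum_{i\text{ through }s}Y_i'(s)\ \Big|\ \omega\Big],\qquad nB\tilde V(x)=\mathbb E\Big[\sum_iY_i'(x)\ \Big|\ \omega\Big].\tag{7}$$

For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\exp\big(\lambda n(Q^\pi(x)-B\tilde V(x))\big)\le e^{\lambda^2n/8}.$$
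Hence (a) fails with probability at most $e^{-2mL}$.

For (b), fix a layer $h$, and let $X=\sum_s n(s)\xi(s)$ over its clear interior states. Put
$$Z_s=n(s)V^\pi(s)-\sum_{i\text{ through }s}Y_i'(s),\qquad a_s=\sqrt{Ln(s)},\qquad X'=\sum_s(Z_s-a_s)_+ .$$
By (7) and convexity, $\mathbb Ee^{\lambda X}\le\mathbb Ee^{\lambda X'}$.

Now condition only on the paths of $\omega'$ up to layer $h$. The $Z_s$ are independent and satisfy $\mathbb Ee^{2\lambda Z_s}\le e^{\lambda^2n(s)/2}$ and $\Pr(Z_s>a_s)\le e^{-2L}$. By Cauchy–Schwarz,
$$\mathbb Ee^{\lambda(Z_s-a_s)_+}\le1+e^{\lambda^2n(s)/4-L}\le\exp\big(\lambda^2n(s)/4+e^{-L}\big).$$
There are at most $n$ factors, $\sum_sn(s)\le n$, and $ne^{-L}\le1$. Thus $\mathbb Ee^{\lambda X}\le e^{1+\lambda^2n/4}$, and Markov's inequality gives $\Pr(X>\sqrt{nmL})\le e^{1-mL}$. Summing over layers, (b) fails with probability at most $He^{1-mL}$.

Both sides of (c) are affine in $f$, so it suffices to check the at most $2^m$ functions $f:C\to\{0,1\}$. The summands lie in $[0,2]$, so each check fails with probability at most $e^{-2mL}$ by Hoeffding's inequality.

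Altogether, the failure probability for this $(o,x,n)$ is at most $3H2^me^{-mL}$.

**Step 2: the configurations that can occur.** A play pays at most $H$ in rent, there are at most $TH$ plays, and $\Gamma\ge H$. Hence at most $TH$ actions are opened. After $i$ openings, $i+1\le m\le2i+1$.

Let $p=\delta/(4T^2H^2)$. Call a state *heavy* for $x$ if a trajectory drawn for $x$ visits it with probability at least $p$. At most $H/p$ states are heavy for $x$, and its own starting state is one of them.

The earlier plays of an arm have shown at most $TH$ states. A new play revisits one of them that is not heavy with probability at most $THp$. By a union bound over plays, outside an event of probability $\delta/4$, we have $n_x(s)\ge2$ only when $s$ is heavy for $x$. If $n_x(s)=1$, then $b_x(s)\ge1$ and so $\tau_x(s)=0$.

Outside that event, every opening therefore occurs at a state that is heavy for an existing arm. Order simultaneous openings arbitrarily. Each then has at most $K=2TH\cdot H/p=8T^3H^4/\delta$ possible locations. So after $i$ openings, $o$ belongs to a family of at most $K^i$ functions that does not depend on the data.

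We have $e^L\ge32K$, and each configuration has at most $3TH$ arms. A union bound over these families, their arms and $n\le T$ gives a failure probability of at most
$$\sum_{i\ge0}K^i\cdot3T^2H\cdot3H\,(16K)^{-(i+1)}=\frac{9T^2H^2}{15K}\le\frac\delta4 .$$
Adding the two exceptional probabilities proves the lemma. ∎

*Proof of Lemma 2:* We use induction from the last layer to the first. An arm with no segments has $\hat Q=1$, so consider an arm $x$ with $n\ge1$.

Stop its empirical chain at the first state after the start that is doubtful, a junction or $\dagger$. Let $w$ be the law of that state, and let $\bar w$ be the mass it gives to doubtful states. At clear interior states, $W_x\ge B_xW_x$ and $\tilde V_x=B_x\tilde V_x$. Therefore
$$B_xW_x(x)-B_x\tilde V_x(x)\ge\sum_sw(s)\big(W_x(s)-V^\pi(s)\big).$$
At later junctions and at $\dagger$, the difference in parentheses is at least $-\zeta-\eta$ by induction. At doubtful states it is at least $-\zeta-b_x(s)$, by (1) and (3).

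There are at most $k$ doubtful states, and $w(s)\le n_x(s)/n$. Cauchy–Schwarz and the AM–GM inequality give
$$\sum_{s\text{ doubtful}}w(s)b_x(s)\le\sum_{s\text{ doubtful}}\sqrt{\frac{w(s)L}n}\le\sqrt{\frac{k\bar wL}n}\le\frac\Gamma n+\bar w\eta .$$
Hence
$$B_xW_x(x)\ge B_x\tilde V_x(x)-\zeta-(1-\bar w)\eta-\bar w\eta-\Gamma/n .$$
Lemma 1(a) and (4) now give $\hat Q(x)\ge Q^\pi(x)-\zeta-\eta$.

Next consider a junction $c$. If $(c,o(c)+1)$ is a rival, then $\hat V(c)\ge V^\pi(c)-\zeta$ by (1). Otherwise $\pi(c)$ is open by (2), and $\hat V(c)\ge\hat Q(c,\pi(c))\ge V^\pi(c)-\zeta-\eta$. ∎

*Proof of Lemma 3:* Let $x=(c,j)$ be the arm played. If $n=0$, then $\hat V(c)=\hat Q(x)=1$ and there are no interior states, so nothing is paid. Suppose that $n\ge1$, and omit the subscript $x$.

If $(c,o(c)+1)$ is not a rival, then $\pi(c)$ is open and $u_{o(c)+1}(c)\le V^\pi(c)+\zeta$. Since $x$ maximizes $\hat Q$ at $c$, Lemma 2 bounds the payment to this pair by $2\zeta+\eta$.

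The other payments to non-rivals are made at clear states. Define
$$\phi(s)=\big(\tilde V(s)+\zeta-W(s)\big)_+ .$$
For a clear interior state $s$, let $y=B\tilde V(s)+\zeta-BW(s)$. Then $\phi(s)=(y-\tau(s))_+$. By (2),
$$\tau(s)\le\big(V^\pi(s)+\zeta-b(s)-BW(s)\big)_+\le y_++\xi(s).$$
It follows that $\phi(s)+\tau(s)=\max\{y,\tau(s)\}\le y_++\xi(s)$. Moreover, $y$ is the mean of $\tilde V+\zeta-W$ over the recorded successors of $s$. Thus
$$n(s)\phi(s)+n(s)\tau(s)\le\sum_{\text{recorded }s\to s'}\phi(s')+n(s)\xi(s).\tag{8}$$

Sum (8) over the clear interior states. An interior state $s'$ appears as a successor at most $n(s')$ times. The terms $\phi(s')$ with $s'$ clear are therefore absorbed by the left side, which leaves
$$\sum_{s\text{ clear}}n(s)\tau(s)\le\sum_{s\text{ doubtful}}n(s)\phi(s)+\sum_{i=1}^n\phi(z_i)+\sum_{s\text{ clear}}n(s)\xi(s).$$

At doubtful states, $\phi(s)\le2\zeta+b(s)$ by (1) and (3). There are at most $k$ such states, and their counts sum to at most $n(H-1)$. By Cauchy–Schwarz, the first sum on the right is at most $2\zeta n(H-1)+\sqrt{kHLn}$. The second is at most $n(2\zeta+\eta)$ by Lemma 2. The third is at most $H\sqrt{mLn}$ by Lemma 1(b).

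Divide by $n$, add the payment at $c$, and use $2(H+1)\le4H$. ∎

*Proof of Theorem 1:* We may assume that $k$ is finite, and we work on the event of Lemma 1. Let $M$ be the larger of $k$ and the final number of arms. There are at most $TH$ plays, and each arm is played at most $T$ times. Summing over the plays with $n\ge1$ gives
$$\sum n^{-1/2}\le2\sqrt{MTH},\qquad\sum n^{-1}\le M\ln(eT).\tag{9}$$

**Step 1: the number of arms.** Let $F$ be the total rent paid to non-rivals. Since $TH\eta\le k\Gamma/4$, Lemma 3 and (9) give
$$F\le k\Gamma/2+4H^2\zeta T+4M\Gamma.\tag{10}$$
At most $k+F/(16\Gamma)$ actions are opened, and each opening adds at most two arms. Therefore
$$M\le1+2k+\frac F{8\Gamma}\le1+\frac{33k}{16}+\frac{H^2\zeta T}{2\Gamma}+\frac M2 .$$
Rearranging,
$$M\Gamma\le A:=5(k+1)\Gamma+H^2\zeta T.\tag{11}$$
A pair receives at most $H\le\Gamma$ per episode and nothing after it is opened. Each rival thus receives at most $17\Gamma$. By (10) and (11), the total rent is $O(A)$.

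**Step 2: the regret.** For an arm $x$ with $n\ge1$, sum the identities $n_x(s)W_x(s)=n_x(s)(B_xW_x(s)+\tau_x(s))$ over the interior states. The interior values cancel, leaving
$$B_xW_x(x)=\frac1n\sum_i\big(R_i+\hat V(z_i)\big)+\sum_s\frac{n_x(s)}n\tau_x(s).$$
By (4), (6) and Lemma 1(c), a play of $x$ from junction $c$ satisfies
$$\hat V(c)\le\mathbb E_x[R+\hat V(z)]+(\text{rent paid})+3\sqrt{ML/n}+\Gamma/n.\tag{12}$$
For $n=0$, the same inequality holds with $1$ in place of the last two terms. By (9), these error terms sum to at most $M+6M\Gamma+M\Gamma\ln(eT)$.

The differences between $\mathbb E_x[R+\hat V(z)]$ and the realized $R+\hat V(z)$ form a martingale difference sequence. It has at most $TH$ terms, each in an interval of length $2$. By the Azuma–Hoeffding inequality, its sum is at most $\Gamma$ with probability at least $1-\delta/4$. Likewise, if $G_t$ is the return of episode $t$, then $\sum_t(G_t-V^{\pi_t}(s_1))\le\Gamma$ with probability at least $1-\delta/4$.

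After the expectations in (12) are replaced by realized values, the terms $\hat V$ telescope within each episode. Writing $\hat V_t$ for the values in episode $t$, we obtain
$$\sum_t\big(\hat V_t(s_1)-V^{\pi_t}(s_1)\big)=O(A\ln(eT)).$$
Finally, $V^\pi(s_1)\le\hat V_t(s_1)+\zeta+\eta$ by Lemma 2, and $T(\zeta+\eta)\le A$. This proves the bound. The suboptimality of the uniform mixture is the regret divided by $T$, which gives the last claim. ∎

*Proof of Lemma 4:* Let $P$ be the Chebyshev polynomial of degree $d$, rescaled to the interval $[g,(2d^2+1)g]$. Let $x_0<\dots<x_d$ be the points of that interval at which $P$ alternates between $1$ and $-1$. Lagrange interpolation gives coefficients $a_j$ such that
$$f(-g)=\sum_ja_jf(x_j)$$
for every polynomial $f$ of degree at most $d$.

The $a_j$ sum to $1$. Their signs alternate, because $-g$ lies outside the interval. Hence
$$\sum_j|a_j|=|P(-g)|=\cosh\big(d\operatorname{arccosh}(1+2/d^2)\big)\le\cosh2<4 .$$
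It follows that $Z=\sum_j(a_j)_+<5/2$. Define
$$\nu_0=\frac1Z\sum_j(a_j)_+\,\delta_{x_j},\qquad \nu_1=\frac1Z\Big(\delta_{-g}+\sum_j(-a_j)_+\,\delta_{x_j}\Big),$$
where $\delta_y$ is a point mass at $y$. These are probability measures with equal moments up to order $d$, and they satisfy (a).

For (b), code the Bernoulli sequence as $y\in\{-1,1\}^{n_1}$. Its density with respect to the uniform law is
$$\mathbb E\prod_l(1+2\theta y_l)=\sum_{I\subseteq\{1,\dots,n_1\}}\mathbb E\big[(2\theta)^{|I|}\big]\prod_{l\in I}y_l .$$
By orthonormality, the squared $L^2$ distance between the two densities is at most
$$4\sum_{j>d}\binom{n_1}j(4\alpha^2)^j\le4\sum_{j>d}\Big(\frac{4e\alpha^2n_1}j\Big)^j\le4\sum_{j>d}4^{-j}=\tfrac43\,4^{-d}.$$
The total variation distance is at most half the $L^2$ distance. ∎

*Proof of Theorem 2:* Set $N=\lfloor k/2\rfloor$, $d=\lceil\log_2(100N)\rceil$ and $g=10\epsilon$. If $c_2$ is small enough, then $\alpha=3d^2g\le1/7$. Lemma 4 applies, and $n_1\ge d$. Let $n_0=\lfloor Nn_1/6\rfloor$.

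**Step 1: the worlds.** State $s_1$ has $q$ actions, each with no reward. Action $i$ leads uniformly to one of the $N$ states of block $i$. Each block state $s$ has two actions:

- Action $1$ pays $1$ in the simulator and Bernoulli$(1/2+\theta_s)$ in reality.
- Action $2$ pays $1/2$ in both.

The simulator is optimistic. Under $\Pr_0$, all $\theta_s$ are drawn independently from $\nu_0$. Under $\Pr_i$, for $1\le i\le q$, those in block $i$ are drawn from $\nu_1$ instead.

At a state with $\theta_s>0$, action $2$ is pruned. Every such world therefore has at most $q-1+N\le k$ survivors, and hence at most $k$ rivals.

**Step 2: the learner must find the special block.** The value $Q^*(s_1,i)$ is $1/2$ plus the average of $(\theta_s)_+$ over block $i$. By Lemma 4(a), the mean of $\theta_+$ is larger by at least $2g/5$ under $\nu_1$ than under $\nu_0$.

By Hoeffding's inequality, a block average deviates by $g/10$ in a given direction with probability at most $\exp(-N/(450d^4))$. If $k_0$ is large enough, $q$ times this probability is at most $0.01$. So with $\Pr_i$-probability at least $0.99$, action $i$ is better than every other action at $s_1$ by at least $g/5=2\epsilon$.

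In that case, an $\epsilon$-optimal policy, even a randomized one, takes action $i$ with probability at least $1/2$. Let $E_i$ be the event that the returned policy does so. At most two of the $E_i$ can occur together.

**Step 3: coupling.** Draw in advance the learner's randomness, the successive destinations of each action at $s_1$, and the successive rewards at each state. Couple $\Pr_0$ and $\Pr_i$ so that everything except the rewards in block $i$ is shared. By Lemma 4(b), we can also make the first $n_1$ rewards of action $1$ agree at every state of block $i$, except with probability $N2^{-d}\le0.01$.

The probability that some state occurs more than $n_1$ times among the first $n_0$ destinations of action $i$ is at most
$$N\binom{n_0}{n_1}N^{-n_1}\le N(e/6)^{n_1}\le N2^{-d}\le0.01 .$$
Let $T_i$ be the number of episodes that start with action $i$. Outside these two exceptional events, the two runs coincide whenever $T_i\le n_0$ in the run under $\Pr_0$. Hence
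$$\Pr\nolimits_i(E_i)\le\Pr\nolimits_0(E_i)+\Pr\nolimits_0(T_i>n_0)+0.02 .$$

Suppose that $T\le qn_0/4$. Since $\sum_iT_i\le T$, the success probability averaged over $i$ is at most
$$\frac2q+\frac T{qn_0}+0.03\le0.38 .$$
It is therefore below $1/2$ in some fixed world. Finally, $qn_0/4$ is at least a constant multiple of $qNd/\alpha^2$, which is of order $qk/(\epsilon^2\ln^3k)$. ∎

*Proof of Theorem 3:* Call an estimate *good* if it has the requested accuracy. Call a batch at scale $y$ *good* if it meets a state with $\Delta\ge y$, or if a single rollout meets such a state with probability at most $\gamma/(yJ)$. Given the past, the $i$th estimate or batch fails to be good with probability at most $2e^{-\ell}=\delta/(2i^2)$. We work on the event that all are good, which has probability at least $1-\delta$.

A state returned by SEARCH has $\Delta\ge0$. Suppose instead that SEARCH$(s,j)$ returns nothing. Let $X$ be the largest value of $\Delta_+$ at the later states of a fresh rollout, with $X=0$ if there are none. Then $\Pr(X\ge y)\le\gamma/(yJ)$ for every $y\in\mathcal Y$. Since $X\le1$, we have $X\le\gamma+\sum_{y\in\mathcal Y}y\mathbf 1\{X\ge y\}$, and so
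$$\mathbb EX\le2\gamma.\tag{13}$$

Step 4 of INSPECT changes $\sigma(s)$ only to an action with $Q^\sigma(s,j)>V^\sigma(s)$. Hence $V^\sigma$ and $Q^\sigma$ never decrease.

**Step 1: correctness.** We prove two claims together by induction on time, for each state $s$ in layer $h$.

(i) Once SETTLE$(s,j)$ has returned, $Q^\sigma(s,j)\ge Q^*(s,j)-\kappa_h+7\gamma$.

(ii) If $o(s)\ge2$, then except during steps 3 and 4 of INSPECT$(s)$,
$$V^\sigma(s)\ge\max_{j\le o(s)}Q^*(s,j)-\kappa_h+3\gamma.\tag{14}$$

When SETTLE$(s,j)$ returns, no state in a later layer is being inspected, so (ii) applies to all of them. Follow $\sigma$ from $(s,j)$ until the first later state $s'$ with $\sigma(s')\ne\pi^*(s')$, taking $s'=\dagger$ if there is none. Then
$$Q^*(s,j)-Q^\sigma(s,j)=\mathbb E\big[V^*(s')-V^\sigma(s')\big].$$
If $\pi^*(s')$ is open, then $s'$ has two distinct open actions, and (14) bounds the difference at $s'$ by $\kappa_{h+1}$. If it is closed, then $V^*(s')\le u_{o(s')+1}(s')$ by optimism, and the difference is at most $\kappa_{h+1}+\Delta(s')$. By (13), the expectation is at most $\kappa_{h+1}+2\gamma=\kappa_h-7\gamma$. This proves (i).

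After step 4 of INSPECT$(s)$, we have $V^\sigma(s)\ge Q^\sigma(s,j)-4\gamma$. With (i), this gives the bound in (14) for the newly opened action. For the earlier actions, the bound held before step 3. This follows from (ii) if $o(s)$ was at least $2$, and from step 1 and (i) if it was $1$. Monotonicity of $V^\sigma$ now proves (ii).

Applying (i) at $s_0$ shows that the returned policy loses at most $(9H+2)\gamma\le\epsilon$.

**Step 2: only rivals are opened.** If INSPECT$(s)$ passes step 2, then $\Delta(s)\ge-2\gamma$. As just noted, (14) holds at that moment even if $o(s)=1$. Therefore
$$u_{o(s)+1}(s)\ge V^\sigma(s)+\kappa_h-2\gamma>\max_{j\le o(s)}Q^*(s,j).$$
By (2), $(s,o(s)+1)$ must be a rival. So at most $k$ actions are opened.

**Step 3: the number of rollouts.** A call to INSPECT$(s)$ starts with $\Delta(s)\ge0$. If it returns at step 2, then $\Delta(s)<0$ at that time. Thus $\sigma$ changed during step 1, which requires an opening. Every completed call therefore contains an opening.

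Nested calls concern strictly later layers, so at most $H$ are active at once. It follows that at most $H(k+1)$ calls to INSPECT ever start. Each call to SEARCH either starts an INSPECT or ends a SETTLE, so there are $O(H(k+1))$ calls to SEARCH.

One SEARCH uses $O(HJ\ell/\gamma)$ estimates and batches, where $\ell$ is the largest value used so far. The index $i$ of any estimate or batch therefore satisfies $i=O(H^2(k+1)J\ln(4i^2/\delta)/\gamma)$, which gives $\ell=\tilde O(1)$. The number of rollouts in one SEARCH is at most
$$\sum_{y\in\mathcal Y}\lceil yJ\ell/\gamma\rceil\big(1+H\lceil4\ell/y^2\rceil\big)=O(HJ\ell^2/\gamma^2).$$
Steps 2 and 4 of INSPECT add $O(\ell/\gamma^2)$ rollouts per call. The total is $\tilde O(H^2(k+1)/\gamma^2)=\tilde O(H^4(k+1)/\epsilon^2)$. ∎
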